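# Zero Bias, Near-Oracle Welfare: Creator Competition Replaces Regularization in Large Softmax Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommendation platforms regularize their estimates of user tastes, accepting bias in return for lower variance. Wang, Xu and Li (2025) found, in a model with one user and two genres, that competition among creators favors weaker regularization. We show that in a large market competition can do the work of the regularizer.

We study exposure-maximizing creators under softmax matching. Tastes are unit vectors drawn independently from an arbitrary unknown distribution, and each user rates a catalog of full rank. Our bounds hold in every coarse correlated equilibrium, up to explicit errors that vanish when creators are many and users are far more numerous.

With sub-Gaussian noise, plain least squares at a population-independent temperature brings the welfare loss within a factor $(1-2\sqrt{\kappa/c})^{-1}$ of an informed planner's. This planner knows the population, designs the content, and sees ratings whose noise is Gaussian with $c>4\kappa$ times the variance parameter. Here $\kappa$ is the condition number of the catalog's Gram matrix. With Gaussian noise of known variance and the unpenalized likelihood as the score, creators perform empirical Bayes: their content converges to the true taste distribution, and the loss is at most twice that of a planner with the same data. Conversely, for an anisotropic catalog and unrestricted unit-norm content, every fixed positive ridge penalty leaves a non-vanishing loss on some population that the planner serves perfectly.

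## 1 Introduction

A recommender knows each user through a limited number of noisy interactions. An unbiased estimate of her taste can be mostly noise, so platforms shrink it. The best shrinkage depends on how tastes are distributed across the population, and a platform that does not know this distribution faces the *bias-variance tradeoff*.

The usual account of this tradeoff takes the content as given. Wang, Xu and Li (2025) asked what changes when creators choose content in response to the estimates. For one user and two orthogonal genres, they proved that the optimal ridge penalty falls under competition, provided that the user prefers the popular genre, the noise is not too small and the catalog is large. Their evidence for markets with many users comes from simulations. This leaves the main question open: in a general market, how much bias does a platform with strategic creators need?

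We show that, to come close to the best possible welfare, a large market needs none. The reason cannot be seen with one user. A creator who chases the error in one estimate gains little exposure, whereas a creator who finds a taste shared by many users gains a lot. If the matching is random enough, competition therefore moves content toward true tastes. Recommending from that content then shrinks each noisy estimate toward the population. A penalty distorts similar users in the same way, so creators follow it instead of averaging it out.

We keep the rating model, ridge estimator and inner-product utility of Wang et al. We allow any dimension, any full-rank catalog and any distribution of unit-norm tastes. The main change is that recommendations are drawn from a softmax and creators are paid in exposure, as in Hron et al. (2023). This change matters: deterministic top-$K$ ranking with fixed $K$ fails our guarantee for every ridge penalty.

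Our benchmark is a planner who knows the taste distribution, dictates the content and uses the Bayes-optimal rule. With unlimited items, no estimator or reward mechanism does better on the same data. We prove the following, with explicit finite-market bounds.

1. **Least squares is near-optimal for every population** (Theorem 4.2). Under sub-Gaussian noise and at a suitable temperature, the equilibrium loss in a large market is at most $(1-2\sqrt{\kappa/c})^{-1}$ times that of a planner whose ratings are $c>4\kappa$ times noisier. The number of creators needed is linear in the number of items the planner uses. The dimension affects only the number of users needed.
2. **Competition performs empirical Bayes** (Theorem 4.3). Under Gaussian noise and likelihood scores, content in a large market converges to the taste distribution. The loss is then within a factor two of the planner's on equal data. If creators are myopic, one round of re-embedding removes the factor two (Corollary 4.4).
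3. **Bias destroys these guarantees** (Theorem 4.5, Corollary 4.6). With content on the whole sphere, they fail for every fixed positive ridge penalty when the catalog is anisotropic. They also fail for every nonconstant continuous penalty on the likelihood. Without strategic creators, no fixed per-user rule has them (Proposition 4.1).

These guarantees hold for all populations at once. We do not claim that a zero penalty is the exact optimum for each single population.

## 2 Related Works

**Bias-variance tradeoff under competition.** Wang et al. (2025) is the closest work and the source of our question. In Feng et al. (2022) and Iyer and Ke (2024), competing firms each choose their own bias. Here, as in Wang et al., one platform chooses the estimator and others compete on its output. Our first theorem is modeled on Bulow and Klemperer (1996), in that a prior-free design with extra resources is compared with the optimal informed design.

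**Content creator competition.** Hron et al. (2023) introduced softmax exposure games and showed how the temperature affects specialization. Jagadeesan et al. (2023) study specialization with production costs. Yao et al. (2023a, 2023b, 2024) bound the price of anarchy and design rewards that raise welfare. These analyses take the platform's user features as given. In location games with many players, supply approaches the distribution of the targets being competed for (Osborne and Pitchik, 1986; Frongillo et al., 2026). In our game the targets are noisy estimates, and supply approaches the distribution of the *unobserved* tastes. To our knowledge, equilibrium welfare has not previously been bounded against a Bayes oracle for arbitrary populations.

**Empirical Bayes and denoising.** With a continuum of creators, our equilibrium condition is the optimality condition of nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956; Lindsay, 1983). The same condition appears in rate-distortion theory (Berger, 1971) and rational inattention (Caplin et al., 2019). The factor two for posterior sampling goes back to Cover and Hart (1967), and it arises in denoising by compression (Donoho, 2002; Song et al., 2025). Passing from mixture densities to posterior means is the method of Jiang and Zhang (2009); see also Saha and Guntuboyina (2020) and Chen and Wu (2026). Our Lemma A.5 has a weaker exponent than those bounds, but it does not depend on the dimension. That literature analyzes a chosen estimator or code, while we must control every equilibrium of a finite game.

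Our proofs also borrow the exponential moment condition used for exponential weights (Leung and Barron, 2006; van Erven et al., 2015), Berger's dual bound on the rate-distortion function, and the information-density truncation of Han and Verdú (1993).

## 3 Model

### 3.1 Preliminaries

Let $\mathcal X$ be a closed subset of the unit sphere $\mathbb S^{d-1}$, such as the whole sphere or its nonnegative part. There are $m$ users, whose tastes $u_1,\dots,u_m$ are i.i.d. from an arbitrary distribution $\mu$ on $\mathcal X$, the *population*. A user with taste $u$ gets utility $\langle u,s\rangle$ from an item $s\in\mathcal X$. Her loss is
$$\ell(u,s)=1-\langle u,s\rangle=\tfrac12\|u-s\|^2\in[0,2].$$

The data $y_i$ of user $i$ are her ratings of a known catalog of unit vectors $v_1,\dots,v_N$:
$$R_{ij}=\langle u_i,v_j\rangle+\omega_{ij}.$$
The noise terms are i.i.d., independent of the tastes, and satisfy $\mathbb E e^{t\omega_{ij}}\le e^{\sigma^2t^2/2}$ for all $t$, where $\sigma>0$. By *Gaussian noise* we mean $\omega_{ij}\sim\mathcal N(0,\sigma^2)$.

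We assume that $\Gamma=\sum_jv_jv_j^\top$ is invertible, with extreme eigenvalues $\gamma_{\min}$ and $\gamma_{\max}$. Put
$$\kappa=\gamma_{\max}/\gamma_{\min},\qquad \rho^2=\sigma^2/\gamma_{\min}.$$
The ridge estimate with penalty $\lambda\ge0$ is
$$\hat u_i(\lambda)=(\Gamma+\lambda I)^{-1}\sum_jR_{ij}v_j=B_\lambda(u_i+\xi_i),\qquad B_\lambda=(\Gamma+\lambda I)^{-1}\Gamma .$$
The least-squares error $\xi_i=\Gamma^{-1}\sum_j\omega_{ij}v_j$ has mean zero and satisfies
$$\mathbb E e^{\langle x,\xi_i\rangle}\le e^{\rho^2\|x\|^2/2}\qquad(x\in\mathbb R^d).\tag{1}$$

### 3.2 Content Creator Competition with Estimated Users

**Matching.** Each of $n$ creators chooses an item $s_j\in\mathcal X$, giving a profile $\mathbf s$. The platform fixes a measurable score $f(y,s)$ that is continuous in $s$. A user has $K\le n$ slots, with attention weights $r_1\ge\dots\ge r_K>0$ that sum to one. Each slot independently shows item $j$ with probability
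$$P_j(y,\mathbf s)=\frac{e^{f(y,s_j)}}{\sum_{l=1}^ne^{f(y,s_l)}}.$$
The *ridge score* with penalty $\lambda$ and temperature $\tau>0$ is $f(y,s)=\langle\hat u(\lambda),s\rangle/\tau$.

**Creator utility and user welfare.** A creator's utility is the attention she receives, $\pi_j(\mathbf s)=\frac1m\sum_iP_j(y_i,\mathbf s)$. Expected welfare per user is $1-L$, where
$$L=\mathbb E\Big[\frac1m\sum_{i=1}^m\sum_{j=1}^nP_j(y_i,\mathbf s)\,\ell(u_i,s_j)\Big].$$
Under *deterministic top-$K$ ranking*, slot $k$ instead shows the item with the $k$-th highest score. Utilities and the loss are again weighted by attention.

**Equilibrium of the game.** Let $\varepsilon\in[0,1]$. An *$\varepsilon$-equilibrium* is a random profile $\mathbf s$, drawn from a distribution that may depend on all the ratings, such that
$$\mathbb E\,\pi_j(t,\mathbf s_{-j})\le\mathbb E\,\pi_j(\mathbf s)+\varepsilon/n\qquad\text{for all }j\le n,\ t\in\mathcal X.\tag{2}$$
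Since the average utility is $1/n$, the slack $\varepsilon$ is a relative one. The definition covers pure, mixed and coarse correlated equilibria of the game played after the ratings are realized. It also covers the time average of any learning process with average regret at most $\varepsilon/n$. Softmax games always have mixed equilibria, by continuity and compactness (see Hron et al., 2023).

Our bounds involve
$$\zeta=\frac{nd}{m}\log(3m\Lambda),\qquad \Lambda=8d\,(1+\gamma_{\max}/\sigma^2).\tag{3}$$
Up to a logarithm, $\zeta$ is the number of content parameters per user. The *large-market limit* is $n\to\infty$, $\zeta\to0$ and $\varepsilon\to0$, with everything else fixed.

### 3.3 Non-Strategic Platforms, Strategic Platforms and the Planner

**Definition 3.1 (Platforms).** A *non-strategic platform* has fixed content and a fixed, possibly random, rule that maps a user's own ratings to her recommendations. A *strategic platform* fixes a score, and its content is an $\varepsilon$-equilibrium.

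**Definition 3.2 (Planner).** An *$(M,\alpha)$-planner* knows $\mu$ and chooses $M$ items in $\mathcal X$. For a user with taste $u$, it sees a signal $w$ with density $p_u$ and recommends one of its items, $T(w)$. The signal may be of any kind, subject to
$$\mathrm{KL}(p_u\|p_s)\le\alpha\,\ell(u,s)\qquad(u,s\in\mathcal X).$$
Its loss is $L^*=\mathbb E\,\ell(u,T(w))$.

The main example sees ratings of $v_1,\dots,v_N$ with Gaussian noise of variance $c\sigma^2$. Its divergence is $(u-s)^\top\Gamma(u-s)/(2c\sigma^2)$, so we may take
$$\alpha=\kappa/(c\rho^2).\tag{4}$$
Let $\mathrm{OPT}_M(c)$ be the infimum of the loss over such planners, and let $\mathrm{OPT}(c)=\inf_M\mathrm{OPT}_M(c)$. By compactness,
$$\mathrm{OPT}(c)=1-\mathbb E\max_{s\in\mathcal X}\langle\mathbb E[u\mid w],s\rangle .$$
Hence no platform with these ratings has loss below $\mathrm{OPT}(c)$, whatever its estimator, content or rewards.

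## 4 Theories

All proofs are in Appendix A.

### 4.1 Non-Strategic Platform Analysis

A population is *single-taste* if all its users share one taste. The planner serves such a population with zero loss, using one item and no data. A non-strategic platform cannot do this for every taste.

**Proposition 4.1.** *Let $\mathcal X=\mathbb S^{d-1}$ and let the noise be Gaussian. For every non-strategic platform, there is a single-taste population on which welfare per user is at most $\sqrt N/(\sigma d)$.*

**Remark.** For an orthonormal catalog and $\sigma=1$, the bound is $d^{-1/2}$. To do better, a non-strategic platform must adapt its rule to the population, for example by learning a prior from pooled data. We now show that a strategic platform can leave this task to the creators.

### 4.2 Strategic Platform Analysis

Our main result concerns least squares with inner-product scores.

**Theorem 4.2.** *Let a strategic platform use the ridge score with $\lambda=0$ and temperature $\tau$. Consider any population and any $(M,\alpha)$-planner such that*
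$$\theta:=1-\rho^2/\tau-\alpha\tau>0 .$$
*Then every $\varepsilon$-equilibrium satisfies*
$$L\le\frac{L^*+\tau\,(\varepsilon+M/n+2\zeta)}{\theta}+\frac{4M}{n}.$$
*In particular, let $c>4\kappa$ and $\tau=\rho^2\sqrt{c/\kappa}$. Then for every population, in the large-market limit,*
$$\limsup L\le\frac{\mathrm{OPT}(c)}{1-2\sqrt{\kappa/c}}.$$

**Remark.** The temperature does not depend on $\mu$. For Gaussian noise and integer $c$, the platform's data are equivalent to $c$ independent copies of the planner's. So $16\kappa$ copies bring the platform within a factor two of the planner, and the factor tends to one as $c$ grows.

The variance $\mathbb E\|\xi_i\|^2$ can be as large as $d\rho^2$, and it does not appear in the bound. For example, suppose that tastes lie in an unknown $k$-dimensional subspace. The planner can project its least-squares estimate onto that subspace and pick the nearest point of the support of $\mu$, so $\mathrm{OPT}(c)\le2ck\rho^2$. With $c=16\kappa$, the limiting loss is at most $64\kappa k\rho^2$, although the platform never estimates the subspace.

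We next give the planner the same data as the platform. Under Gaussian noise, the *likelihood score* is the unpenalized training loss with its sign reversed:
$$f(y_i,s)=-\frac1{2\sigma^2}\sum_{j=1}^N\big(R_{ij}-\langle s,v_j\rangle\big)^2 .$$
Up to a term that does not involve $s$, it equals $\big(\langle\Gamma\hat u_i(0),s\rangle-\frac12s^\top\Gamma s\big)/\sigma^2$. When $\kappa=1$, it is equivalent to the ridge score with $\lambda=0$ and $\tau=\rho^2$.

Let $p_u$ be the density of a user's ratings given taste $u$, and let $p=\int p_u\,d\mu(u)$. Define
$$g(y)=\mathbb E[u\mid y],\qquad g_{\mathbf s}(y)=\sum_jP_j(y,\mathbf s)\,s_j,\qquad \eta=\mathbb E\min\Big\{1,\frac{p_u(y)}{n\,p(y)}\Big\}.$$
Thus $g$ is the Bayes estimator for the unknown population, and $g_{\mathbf s}$ is the mean item shown to a user. Let $V=\mathbb E\|u-g(y)\|^2$ be the Bayes risk.

**Theorem 4.3.** *Let the noise be Gaussian, and let a strategic platform use the likelihood score. Put $\delta=\varepsilon+\eta+\zeta$. For every population and every $\varepsilon$-equilibrium, the following hold.*

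*(i) Welfare:* $\ |L-V|\le33(1+\rho)\sqrt\delta$, *and* $V\le2\,\mathrm{OPT}(1)$.

*(ii) Estimation:* $\ \mathbb E\,\frac1m\sum_i\|g_{\mathbf s}(y_i)-g(y_i)\|^2\le70(1+\rho)\sqrt\delta$.

*(iii) Supply: for every $x\in\mathbb R^d$,*
$$\mathbb E\,\Big|\frac1n\sum_je^{\mathrm i\langle x,s_j\rangle}-\int e^{\mathrm i\langle x,u\rangle}d\mu(u)\Big|\le9\,e^{\rho^2\|x\|^2/2}\sqrt\delta .$$

*Moreover $\eta\le\min\{|\operatorname{supp}\mu|,\ e^{4\gamma_{\max}/\sigma^2}\}/n$, so $\delta\to0$ in the large-market limit.*

**Remark.** By (iii), the empirical distribution of content converges weakly to $\mu$ in probability. The creators deconvolve the estimation noise, although none of them observes a true taste.

Unlike Theorem 4.2, this result can require a number of creators that is exponential in the signal-to-noise ratio. The requirement is mildest when ratings reveal little about each user, which is when regularization matters most.

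Platforms often represent a user by averaging the items in her history (Covington et al., 2016). By (ii), the mean item shown is close to the Bayes estimator. It can therefore be used in the deterministic top-$K$ game.

**Corollary 4.4.** *In the setting of Theorem 4.3, add a second round, which creators ignore when playing the first. In it, they choose new items and compete for attention under deterministic top-$K$ ranking with scores $\langle g_{\mathbf s}(y_i),\cdot\rangle$. For every $M$, every $\varepsilon$-equilibrium of the second round, which may also depend on $\mathbf s$, has loss at most*
$$\mathrm{OPT}_M(1)+\frac{4M}{nr_K}+17\sqrt{1+\rho}\;\delta^{1/4}.$$
*In the large-market limit, this loss tends to $\mathrm{OPT}(1)$.*

### 4.3 Necessity of Zero Bias

Theorem 4.2, applied with $\alpha=0$, gives vanishing loss on every single-taste population whenever $\tau>\rho^2$. Theorem 4.3 gives the same for the likelihood score. Even this minimal property restricts the score sharply.

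**Theorem 4.5.** *Let $f$ be any score. Suppose that for some $u,t\in\mathcal X$,*
$$\mathbb E\big[e^{f(y,t)-f(y,u)}\,\big|\,u\big]>1.\tag{5}$$
*Then there are $c_0,\varepsilon_0>0$ and $n_0$ with the following property. On the single-taste population at $u$, for all $m\ge1$ and $n\ge n_0$, every $\varepsilon_0$-equilibrium has $L\ge c_0$.*

**Corollary 4.6.** *Let $\mathcal X=\mathbb S^{d-1}$. For each fixed design below, there is a single-taste population on which the loss of every equilibrium stays bounded away from zero in the large-market limit.*

*(a) The ridge score with any $\lambda>0$ and any $\tau$, if $\kappa>1$.*

*(b) The likelihood score minus any nonconstant continuous penalty $\mathrm{pen}(s)$, under Gaussian noise.*

*(c) The ridge score with $\lambda=0$ and $\tau<\rho^2$, under Gaussian noise.*

*(d) Deterministic top-$K$ ranking by $\langle\hat u(\lambda),\cdot\rangle$ with any $\lambda\ge0$, under Gaussian noise.*

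**Remark.** Consider Gaussian noise, $\kappa>1$ and the whole sphere, and leave aside the boundary case $\tau=\rho^2$. A ridge score is then within a constant factor of $\mathrm{OPT}(c)$ on all populations, for some $c$, in the large-market limit, **if and only if $\lambda=0$ and $\tau>\rho^2$**.

On single-taste populations we can also compute the cost of a penalty.

**Proposition 4.7.** *Let $\mathcal X=\mathbb S^{d-1}$, let all users have taste $u$, and use the ridge score with $\tau>\rho^2/\|B_\lambda u\|$. In the large-market limit, welfare per user tends to*
$$W(\lambda)=\langle u,B_\lambda u\rangle/\|B_\lambda u\|.$$
*Here $W(0)=1$, and $W$ is strictly decreasing unless $u$ is an eigenvector of $\Gamma$.*

The limit does not involve the noise. The market removes the variance and passes on the whole directional bias.

### 4.4 Intuitive Analysis

Imagine a continuum of users, and a continuum of creators whose content has distribution $\nu$. Under the likelihood score, a creator at $t$ receives, relative to the average creator, exposure
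$$\int p(y)\,\frac{p_t(y)}{\int p_s(y)\,d\nu(s)}\,dy .$$
If $\nu=\mu$, the denominator cancels $p(y)$ and the integral equals one for every $t$. So the true taste distribution is an equilibrium.

At this equilibrium, item $s$ is shown with probability proportional to $p_s(y)\,d\mu(s)$. This is Bayes' rule, with the platform supplying the likelihood and the creators supplying the prior. A penalty adds a second prior, and since it is applied to each user separately, its effect does not fade as users accumulate.

With too few creators, or at a higher temperature, the content cannot reproduce $\mu$. Theorem 4.2 rests on a different argument. It bounds the logarithm of the softmax normalizer from below using the creators' incentives, and from above using unbiasedness. Both bounds contain the mutual information between a taste and the planner's signal. This term can be very large, but it cancels exactly, and only the two losses remain.

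## 5 Conclusion

In large softmax exposure markets, competing creators supply the prior that a regularizer is meant to encode. Unregularized estimates are near-optimal for every population, in the two senses of Theorems 4.2 and 4.3. For an anisotropic catalog, no fixed positive ridge penalty shares this property.

We do not know whether a constant factor is attainable with equal data and only $O(M)$ creators. Our results also do not order the strategic and non-strategic optimal penalties for each individual population under deterministic top-$K$ ranking.

## A Omitted Proofs

**Additional notation.** From now on, $i$ is a uniformly random user index, independent of everything else, and $\mathbb E$ also averages over $i$. A pair $(u,y)$ without an index is a generic user. The distance between two profiles is $\max_j\|s_j-s'_j\|$.

### A.1 Two Basic Lemmas

**Lemma A.1.** *In every $\varepsilon$-equilibrium of a softmax game, for every $t\in\mathcal X$,*
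$$\mathbb E\,\frac{n\,e^{f(y_i,t)}}{e^{f(y_i,t)}+\sum_{j=1}^ne^{f(y_i,s_j)}}\le1+\varepsilon .$$

*Proof.* Sum (2) over $j$ and use $\sum_j\pi_j=1$. In the deviation payoff of creator $j$, adding $e^{f(y_i,s_j)}$ to the denominator can only decrease the value. ∎

The next lemma handles the dependence of the profile on the data.

**Lemma A.2.** *Let $\Lambda\ge1$ and $\zeta=\frac{nd}m\log(3m\Lambda)$. Suppose that $\mathbb E e^{F(\mathbf s;u,y)}\le1$ for every fixed profile $\mathbf s$. Suppose also that $F(\cdot\,;u,y)$ has a Lipschitz constant with mean at most $\Lambda$. Then every random profile satisfies $\mathbb E F(\mathbf s;u_i,y_i)\le2\zeta$.*

*Proof.* By the volume bound, $\mathcal X^n$ contains a $1/(m\Lambda)$-net $\mathcal C$ with at most $(3m\Lambda)^{nd}$ points. Jensen's inequality and the independence of users give
$$\mathbb E\max_{\mathbf s\in\mathcal C}\frac1m\sum_{l=1}^mF(\mathbf s;u_l,y_l)\le\frac1m\log\sum_{\mathbf s\in\mathcal C}\big(\mathbb Ee^{F(\mathbf s;u,y)}\big)^m\le\zeta .$$
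Passing from $\mathcal C$ to all profiles adds at most $1/m\le\zeta$ in expectation. ∎

### A.2 Proof of Proposition 4.1

Let $u$ be uniform on the sphere, and let $S$ be the item in a slot drawn according to the attention weights. For a fixed unit vector $s$,
$$\mathbb E\langle u,s\rangle^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\frac{(2k-1)!!}{d^k},$$
so $\mathbb Ee^{t\langle u,s\rangle}\le e^{t^2/(2d)}$. The variational formula for relative entropy gives $t\,\mathbb E\langle u,S\rangle\le I(u;S)+t^2/(2d)$ for all $t>0$. Hence $\mathbb E\langle u,S\rangle\le\sqrt{2I(u;S)/d}$.

By data processing, and by comparing the law of the ratings with that of pure noise,
$$I(u;S)\le I(u;y)\le\frac{\mathbb E\,u^\top\Gamma u}{2\sigma^2}=\frac N{2\sigma^2d}.$$
So $\mathbb E\langle u,S\rangle\le\sqrt N/(\sigma d)$, and some $u$ does no better than this average. ∎

### A.3 Proof of Theorem 4.2

We prove a more general statement, in which the data may follow any model.

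**Proposition A.3.** *Let the pairs $(u_i,y_i)$ be i.i.d. with $u_i\sim\mu$. Suppose that there are $a,b>0$ such that, for all $u\in\operatorname{supp}\mu$ and $s\in\mathcal X$,*
$$\mathbb E\big[e^{f(y,s)-f(y,u)}\mid u\big]\le e^{-a\ell(u,s)},\qquad \mathbb E\big[f(y,u)-f(y,s)\mid u\big]\le b\,\ell(u,s).\tag{6}$$
*Let $f(y,\cdot)$ be $H(y)$-Lipschitz, and define $\zeta$ from any finite $\Lambda\ge\max\{1,a+\mathbb EH\}$. Then for every $(M,\alpha)$-planner with $\alpha<a$ and every $\varepsilon$-equilibrium,*
$$L\le\frac{bL^*+\varepsilon+M/n+2\zeta}{a-\alpha}+\frac{4M}n .$$

*Proof.* **Step 1: add the planner's items.** Call them $s_{n+1},\dots,s_{n+M}$. They are not random. Define
$$Z_i=\frac1n\sum_{j=1}^{n+M}e^{f(y_i,s_j)},\qquad X_i(t)=\frac{e^{f(y_i,t)}}{Z_i}.$$
If $t$ is one of the planner's items, then $nZ_i$ is at least the denominator in Lemma A.1. Therefore
$$\mathbb EX_i(t)\le1+\varepsilon\quad\text{for each of the planner's items }t.\tag{7}$$

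The softmax over all $n+M$ items has probabilities $P'_j=X_i(s_j)/n$. Let $L'=\mathbb E\sum_jP'_j\,\ell(u_i,s_j)$ be its loss. By (7), it selects an added item with probability at most $2M/n$. Conditioned on not doing so, for a given user and profile, it is the original softmax. Since $0\le\ell\le2$,
$$L\le L'+4M/n.\tag{8}$$

We now bound $G:=\mathbb E[\log Z_i-f(y_i,u_i)]$ from both sides. It is finite by the Lipschitz assumption. Let $p=\int p_u\,d\mu$ be the marginal density of the planner's signal, and put
$$\iota(u)=\mathrm{KL}(p_u\|p),\qquad J=\mathbb E\,\iota(u).$$
Convexity of relative entropy gives $0\le\iota\le2\alpha$.

**Step 2: incentives bound $G$ from below.** Draw $w\sim p_{u_i}$, independently of everything else given $u_i$. By (7),
$$\mathbb E\Big[X_i(T(w))\frac{p(w)}{p_{u_i}(w)}\Big]\le\int p(w')\,\mathbb EX_i(T(w'))\,dw'\le1+\varepsilon .$$
Jensen's inequality gives $\mathbb E\log X_i(T(w))\le J+\varepsilon$. Since $w$ and $y_i$ are independent given $u_i$, the second condition in (6) gives
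$$\mathbb E\log X_i(T(w))=\mathbb E[f(y_i,T(w))-f(y_i,u_i)]-G\ge-bL^*-G .$$
Hence
$$G\ge-J-bL^*-\varepsilon.\tag{9}$$

**Step 3: unbiasedness bounds $G$ from above.** Fix $s\in\mathcal X$. By Definition 3.2 and Jensen's inequality,
$$\iota(u)-\alpha\ell(u,s)\le\mathrm{KL}(p_u\|p)-\mathrm{KL}(p_u\|p_s)=\int p_u\log\frac{p_s}p\le\log\int_{\{p>0\}}\frac{p_u\,p_s}p .$$
Exponentiating and integrating over $u\sim\mu$ gives $\mathbb Ee^{\iota(u)-\alpha\ell(u,s)}\le1$. By the first condition in (6), the variable
$$Y(s)=\exp\big\{\iota(u)+(a-\alpha)\ell(u,s)+f(y,s)-f(y,u)\big\}$$
therefore has mean at most one.

Let $F=\log\big[\frac1{n+M}\sum_{j\le n+M}Y(s_j)\big]$, viewed as a function of the $n$ creators' items. It satisfies $\mathbb Ee^F\le1$ and is $(a+H(y))$-Lipschitz, so Lemma A.2 applies. For user $i$,
$$F=\log\frac n{n+M}+\iota(u_i)+\log Z_i-f(y_i,u_i)+\log\sum_jP'_j\,e^{(a-\alpha)\ell(u_i,s_j)} .$$
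The first term is at least $-M/n$. The last is at least $(a-\alpha)\sum_jP'_j\ell(u_i,s_j)$, by Jensen's inequality. Taking expectations,
$$G\le-J-(a-\alpha)L'+M/n+2\zeta.\tag{10}$$

The term $J$ cancels between (9) and (10), leaving $(a-\alpha)L'\le bL^*+\varepsilon+M/n+2\zeta$. Now apply (8). ∎

*Proof of Theorem 4.2.* For $f(y,s)=\langle u+\xi,s\rangle/\tau$,
$$f(y,s)-f(y,u)=\frac{-\ell(u,s)+\langle\xi,s-u\rangle}\tau .$$
By (1) and $\|s-u\|^2=2\ell(u,s)$, condition (6) holds with $a=(1-\rho^2/\tau)/\tau$ and $b=1/\tau$. Thus $a-\alpha=\theta/\tau$.

We may take $H=(1+\|\xi\|)/\tau$. Since $\tau>\rho^2$ and $\mathbb E\|\xi\|\le\rho\sqrt d$,
$$a+\mathbb EH\le2/\rho^2+\sqrt d/\rho\le\Lambda$$
for the $\Lambda$ in (3). Proposition A.3 gives the first claim.

For the second claim, (4) and the choice of $\tau$ give $\rho^2/\tau=\alpha\tau=\sqrt{\kappa/c}$. Take the large-market limit for a fixed planner, and then take the infimum over planners. ∎

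### A.4 Proof of Theorem 4.3

Let $A=\Gamma^{1/2}/\sigma$, so that $\|A^{-1}\|=\rho$ and $\|A\|^2=\gamma_{\max}/\sigma^2$. The statistic $A\hat u(0)$ is sufficient for $u$ and has the same likelihood ratios as the ratings. We may therefore write
$$y=Au+z,\qquad z\sim\mathcal N(0,I_d),$$
and let $p_s$ be the density of $\mathcal N(As,I_d)$.

On the unit ball, $s\mapsto\log p_s(y)$ is Lipschitz with constant $H_0(y)=\|A\|(\|y\|+\|A\|)$. Moreover
$$1+\mathbb EH_0\le1+\|A\|\sqrt d+2\|A\|^2\le\Lambda/2.\tag{11}$$

For a profile $\mathbf s$, define
$$q=\frac1n\sum_jp_{s_j},\qquad\varphi=\frac{p-q}{p+q},\qquad\Delta(\mathbf s)=\int\frac{(p-q)^2}{p+q}\le2 .$$
We have $\int(p+q)\varphi=0$ and $\int(p-q)\varphi=\int(p+q)\varphi^2=\Delta$. Consequently
$$\int p\varphi=\Delta/2,\qquad\int p\varphi^2\le\Delta.\tag{12}$$

We first show that the equilibrium content fits the distribution of the data.

**Lemma A.4.** *Every $\varepsilon$-equilibrium satisfies $\mathbb E\Delta(\mathbf s)\le2\varepsilon+8\eta+36\zeta\le36\delta$.*

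*Proof.* Fix $y$, $\mathbf s$ and $t$. Put $k=p_t/p$, $r=q/p$ and $\beta=1+\varphi=2/(1+r)\le2$. The inequality $1/x\ge2\beta-\beta^2x$ for $x>0$, together with the identity $2\beta-\beta^2r=\beta^2$, gives
$$\frac1{r+k/n}\ge\beta^2(1-k/n).$$
The left side is also positive, so
$$\frac k{r+k/n}\ge k\beta^2-4k\min\{1,k/n\}.$$
At $y=y_i$, the left side is the variable in Lemma A.1. Take expectations, integrate over $t\sim\mu$, and use $\int k\,d\mu(t)=1$. With $D=\beta^2-1=2\varphi+\varphi^2$, we obtain
$$\mathbb ED(\mathbf s;y_i)\le\varepsilon+4\eta.\tag{13}$$

For a fixed profile, let $\bar D=\int pD$. By (12),
$$\bar D=\Delta+\int p\varphi^2\ge\Delta,\qquad\int pD^2\le9\int p\varphi^2\le\tfrac92\bar D .$$
Since $|D|\le3$ and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\int p\,e^{-D/9}\le1-\frac{\bar D}9+\frac{\bar D}{18}\le e^{-\bar D/18}.$$
So $F=\bar D/18-D/9$ satisfies $\mathbb Ee^F\le1$.

The derivative of $D$ with respect to $\log q$ has absolute value $8r/(1+r)^3\le2$, and $\log q(y)$ is $H_0(y)$-Lipschitz in the profile. By (11), Lemma A.2 applies. It gives $\mathbb E\bar D(\mathbf s)\le2\,\mathbb ED(\mathbf s;y_i)+36\zeta$. Combining this with (13) proves the lemma. ∎

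Observe that $g_{\mathbf s}$ is the posterior mean under the prior that is uniform on $s_1,\dots,s_n$. The next lemma compares it with $g$.

**Lemma A.5.** *Fix a profile and put $h=g-g_{\mathbf s}$. For either choice $\tilde g\in\{g,g_{\mathbf s}\}$,*
$$\Big|\int p\,\langle\tilde g,h\rangle\Big|\le5(1+\rho)\sqrt\Delta .$$

*Proof.* Differentiating under the integral sign gives $\nabla\log p=Ag-y$ and $\nabla\log q=Ag_{\mathbf s}-y$. Since $\varphi=\tanh\big(\frac12\log(p/q)\big)$,
$$\nabla\varphi=\tfrac12(1-\varphi^2)Ah .$$
The Jacobian of $\tilde g$ is $C(y)A$, where $C(y)$ is the corresponding posterior covariance. This matrix $C$ is positive semidefinite and has trace at most one.

Let $\Phi=A^{-1}\tilde g$. Then $\|\Phi\|\le\rho$, and $\Phi$ has Jacobian $A^{-1}CA$. All its derivatives are bounded, because the priors have compact support. Put
$$Q=\langle z,\Phi(y)\rangle-\operatorname{div}\Phi(y).$$
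Gaussian integration by parts in $z$, conditionally on $u$, gives
$$\mathbb E[\varphi Q]=\mathbb E\langle\nabla\varphi,\Phi\rangle=\tfrac12\int p\,(1-\varphi^2)\langle h,\tilde g\rangle .$$
Two more integrations by parts give the second-order Stein identity (Stein, 1981; Bellec and Zhang, 2021):
$$\mathbb EQ^2=\mathbb E\langle\nabla_zQ,\Phi\rangle=\mathbb E\|\Phi\|^2+\mathbb E\sum_{k,l}\partial_k\Phi_l\,\partial_l\Phi_k .$$
The last sum equals $\operatorname{tr}\big[(A^{-1}CA)^2\big]=\operatorname{tr}C^2\le1$. Hence $\mathbb EQ^2\le1+\rho^2$.

By the Cauchy–Schwarz inequality, (12) and $|\langle h,\tilde g\rangle|\le2$,
$$\Big|\int p\,\langle\tilde g,h\rangle\Big|\le2\sqrt{(1+\rho^2)\Delta}+2\Delta .$$
Since $\Delta\le2$, we have $2\Delta\le3\sqrt\Delta$, and the lemma follows. ∎

*Proof of Theorem 4.3.* The bounds involving $\delta$ are trivial if $\zeta>1$, so assume $\zeta\le1$.

**From the population to the sample.** Move the items along straight segments in the unit ball, at speed at most one. Then
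$$\dot g_{\mathbf s}=\sum_jP_j\dot s_j+\sum_jP_j\,(s_j-g_{\mathbf s})\,\frac d{dt}\log p_{s_j}(y).$$
Since $\sum_jP_j\|s_j-g_{\mathbf s}\|^2\le1$, the map $\mathbf s\mapsto g_{\mathbf s}(y)$ is $(1+H_0(y))$-Lipschitz.

Let $\psi$ be either $\langle g,g_{\mathbf s}\rangle$ or $\|g-g_{\mathbf s}\|^2/4$, and let $\bar\psi(\mathbf s)=\int p\psi$. In both cases $|\psi|\le1$, and $\psi$ has the same Lipschitz bound. By Hoeffding's lemma and (11), Lemma A.2 applies to $F=\pm\sqrt\zeta\,(\psi-\bar\psi)-\zeta/2$. Therefore
$$\big|\mathbb E\psi(\mathbf s;y_i)-\mathbb E\bar\psi(\mathbf s)\big|\le\tfrac52\sqrt\zeta.\tag{14}$$
Also, $\mathbb E\sqrt{\Delta(\mathbf s)}\le6\sqrt\delta$ by Lemma A.4.

**Part (i).** The profile is independent of the tastes given the ratings. So the conditional mean of $u_i$, given $i$, all ratings and the profile, is $g(y_i)$. It follows that
$$1-L=\mathbb E\langle g(y_i),g_{\mathbf s}(y_i)\rangle .$$
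For a fixed profile, $\int p\langle g,g_{\mathbf s}\rangle=1-V-\int p\langle g,h\rangle$. Lemma A.5 and (14) now give $|L-V|\le30(1+\rho)\sqrt\delta+\frac52\sqrt\delta$. Moreover,
$$V=\mathbb E(1-\|g\|^2)\le2\,\mathbb E(1-\|g\|)\le2\,\mathrm{OPT}(1).$$

**Part (ii).** Since $\|h\|^2=\langle g,h\rangle-\langle g_{\mathbf s},h\rangle$, Lemma A.5 gives $\int p\|h\|^2\le10(1+\rho)\sqrt\Delta$. With (14), the sample error is at most $60(1+\rho)\sqrt\delta+10\sqrt\delta$.

**Part (iii).** The function $\exp\{\mathrm i\langle A^{-1}x,y\rangle+\|A^{-1}x\|^2/2\}$ has mean $e^{\mathrm i\langle x,s\rangle}$ under $p_s$. Its modulus is at most $e^{\rho^2\|x\|^2/2}$. Integrate it against $p-q$, and use $\int|p-q|\le\sqrt{2\Delta}$ and $6\sqrt2\le9$.

**The bound on $\eta$.** We have $n\eta\le\mathbb E[p_u(y)/p(y)]$. If $\mu$ has finite support, then $p_u/p\le1/\mu(\{u\})$, so this expectation is at most $|\operatorname{supp}\mu|$. In general, let $\bar u$ be the mean of $\mu$. Jensen's inequality gives
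$$\log\frac{p_u(y)}{p(y)}\le\int\log\frac{p_u(y)}{p_t(y)}\,d\mu(t)\le\langle z,A(u-\bar u)\rangle+2\|A\|^2 .$$
Hence $\mathbb E[p_u/p]\le e^{4\|A\|^2}$. ∎

### A.5 Proof of Corollary 4.4

Fix an $M$-item planner that sees the same ratings as the platform, and let $T_i$ be its choice for user $i$.

Say that an item $t$ *improves* user $i$ if its score strictly exceeds her $K$-th highest score in the second round. Any creator who deviates to $t$ receives attention at least $r_K$ from such a user. Summing (2) over creators shows that $t$ improves user $i$ with probability at most $2/(nr_K)$. A union bound over the planner's items shows that $T_i$ improves user $i$ with probability at most $2M/(nr_K)$.

When $T_i$ does not improve user $i$, every item $s'$ shown to her satisfies $\langle g_{\mathbf s}(y_i),T_i-s'\rangle\le0$. Hence
$$\langle g(y_i),T_i-s'\rangle\le2\|g(y_i)-g_{\mathbf s}(y_i)\|.$$
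In the other case, the left side is at most $2$.

The conditional mean of $u_i$, given $i$, the ratings and both profiles, is $g(y_i)$. So the loss exceeds the planner's by at most
$$\frac{4M}{nr_K}+2\,\mathbb E\|g(y_i)-g_{\mathbf s}(y_i)\|.$$
Theorem 4.3(ii) and $2\sqrt{70}\le17$ give the stated bound. The limit follows because $M$ is arbitrary and no platform has loss below $\mathrm{OPT}(1)$. ∎

### A.6 Proof of Theorem 4.5 and Corollary 4.6

*Proof of Theorem 4.5.* Write $k(s)=e^{f(y_i,s)-f(y_i,u)}$. For $r>0$ and an integer $n_0\ge1$, put
$$k_r=\max_{s:\,\ell(u,s)\le r}k(s),\qquad Y=\frac{k(t)}{k(t)/n_0+k_r}\le n_0 .$$
As $r\downarrow0$ and $n_0\uparrow\infty$, the variable $Y$ increases to $k(t)$. By (5) and monotone convergence, we can fix $r$, $n_0$ and $\varepsilon_0\in(0,1]$ with $\mathbb EY\ge1+2\varepsilon_0$. These choices depend on neither $m$ nor $n$.

Let $n\ge n_0$, and let $U$ be the softmax probability that user $i$ is shown an item with $\ell(u,s_j)>r$. Then $\mathbb EU\le L/r$ and $(1-U)\sum_jk(s_j)\le nk_r$. It follows that
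$$\frac{n\,k(t)}{k(t)+\sum_jk(s_j)}\ge(1-U)Y\ge Y-n_0U .$$
Lemma A.1 gives $1+\varepsilon_0\ge1+2\varepsilon_0-n_0L/r$. Thus $L\ge r\varepsilon_0/n_0$. ∎

*Proof of Corollary 4.6.* For (a), (b) and (c), we verify (5).

(a) Choose $u$ that is not an eigenvector of $\Gamma$. Since $\gamma\mapsto\gamma/(\gamma+\lambda)$ is injective, $B_\lambda u$ is not parallel to $u$. Take $t=B_\lambda u/\|B_\lambda u\|$. By Jensen's inequality, the expectation in (5) is at least
$$\exp\{(\|B_\lambda u\|-\langle B_\lambda u,u\rangle)/\tau\}>1.$$

(b) A likelihood ratio has mean one. So the expectation equals $e^{\mathrm{pen}(u)-\mathrm{pen}(t)}$, which exceeds one for some $u$ and $t$.

(c) Let $u$ be a unit eigenvector for $\gamma_{\min}$, and let $t=-u$. The expectation equals $\exp\{-2/\tau+2\rho^2/\tau^2\}>1$.

(d) Fix any $u$. Consider the event that $-u$ scores strictly higher than every $s$ with $\langle u,s\rangle\ge0$. It holds when $\hat u(\lambda)$ is close to $-u$. Since $\hat u(\lambda)$ is a nondegenerate Gaussian vector, the event has some probability $c_1>0$ that depends on neither $m$ nor $n$.

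On this event, either the user's top item has loss greater than one, or $-u$ strictly beats every existing item. Summing (2) over creators shows that the second alternative has probability at most $2/(nr_1)$. Therefore $L\ge r_1c_1-2/n$. ∎

### A.7 Proof of Proposition 4.7

Let $t=B_\lambda u/\|B_\lambda u\|$. Then
$$f(y,s)-f(y,t)=\frac{-\|B_\lambda u\|\,\ell(t,s)+\langle B_\lambda\xi,s-t\rangle}\tau .$$
The game depends only on the data, so we may analyze it as though every user had taste $t$. Since $\|B_\lambda\|\le1$, condition (6) then holds with
$$a=(\|B_\lambda u\|-\rho^2/\tau)/\tau>0,\qquad b=1/\tau .$$
The $\Lambda$ in (3) is valid, as in the proof of Theorem 4.2.

Apply Proposition A.3 to the planner that has the single item $t$ and no signal. Here $M=1$, $\alpha=0$ and $L^*=0$. The recommended item $S$ therefore satisfies $\mathbb E\|S-t\|^2\to0$, and true welfare tends to $\langle u,t\rangle=W(\lambda)$.

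For monotonicity, let $\gamma_k$ be the eigenvalues of $\Gamma$, and let $u^{(k)}$ be the coordinates of $u$ in an eigenbasis. Put $x_k=1/(\gamma_k+\lambda)$ and $\beta_k=1-\lambda x_k$. The $\beta_k$ are the eigenvalues of $B_\lambda$, and $d\beta_k/d\lambda=-\beta_kx_k$. Write $\mathsf E$ and $\mathsf{Var}$ for the mean and variance over $k$, with weights proportional to $(u^{(k)})^2\beta_k$. Then
$$\frac d{d\lambda}\log W=-\mathsf Ex+\frac{\mathsf E[\beta x]}{\mathsf E\beta}=-\frac{\lambda\,\mathsf{Var}(x)}{\mathsf E\beta}.$$
This is negative for every $\lambda>0$ unless $u$ is an eigenvector of $\Gamma$. ∎
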